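\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\FF}{\mathrm{FF}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Analysis of FirstFit for Bipartite Matching over Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bipartite matching over time, unit jobs arrive online and are either rejected or given one of
their feasible time slots. An accepted job may be moved until its slot has passed. Abels, Anapolska
and B\"using proved that FirstFit, which uses a shortest augmenting path with the earliest possible
end, has competitive ratio exactly $\frac23$ for the number of accepted jobs.

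We give a short proof of this theorem. We attach one number to each slot and show that it never
decreases. The guarantee then follows by adding two inequalities, and three jobs with intervals show
that it is tight. The proof covers arbitrary finite sets of feasible slots and any limit $k\ge1$ on
the reassignments per arrival. We also give a short proof of their theorem that the
earliest-deadline-first strategy is optimal when the feasible sets are intervals.
\end{abstract}

\section{Introduction}

A clinic has one appointment to offer per day. Each patient who calls names the days that are
suitable and is accepted or turned away on the spot. To make room, the clinic may move appointments
that still lie ahead, but it may not cancel them, and it cannot alter the past. How many patients
can it serve, compared with a planner who knows all calls in advance?

Abels, Anapolska and B\"using~\cite{AAB} formalized this question as \emph{Bipartite Matching over
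Time} (BMT). In the interval-constrained version (ICBMT), the suitable days of each patient are
consecutive. Their main result concerns FirstFit, the rule that moves as few appointments as possible
and, subject to that, fills the earliest day. This rule always serves at least two thirds of the
optimal number, and the fraction cannot be raised. The purpose of this note is to prove their result
more simply.

\subsection{Related work}

Without reassignments, the best deterministic ratio for online bipartite matching is $\frac12$, and
the best randomized ratio is $1-\frac1e$~\cite{KVV}. Feng, Tang, Wang and Wu~\cite{FTWW} study that
setting with interval constraints.

If reassignments are allowed and slots never expire, shortest augmenting paths maintain a maximum
matching with $O(n\log^2n)$ reassignments for $n$ jobs~\cite{BHR}. Shin, Kim, Lee and An~\cite{SKLA}
bound the length of the paths, and obtain the ratio $\frac23$ with one reassignment per arrival. They
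show that no short augmenting path survives and then apply the path decomposition of Hopcroft and
Karp~\cite{HK}. Llancam\'an and Soto~\cite{LS} reprove the ratio $\frac23$ with a dual solution, after
excluding augmenting paths of length three by contradiction. Neither analysis has to deal with paths
that become unusable because one of their slots has passed.

For matching over time, the only earlier proof we know is that of~\cite{AAB}. It uses the matroid of
matchable job sets to select a suitable optimum, and it follows alternating sequences between that
optimum and the FirstFit solution. Sequences with one or two jobs are then excluded, the latter by a
case distinction on who occupied a slot when a job was rejected.

\subsection{Our contribution}

The competitive ratios below are due to~\cite{AAB}; what we contribute is the argument. We define the
\emph{exit} of a slot as the slot itself if it is empty, and otherwise as the earliest empty slot that
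is feasible for its occupant. Our one lemma says that exits never decrease (Sec.~\ref{sec:size}). This
settles both difficulties of the problem. An exit never lies before its slot, so the passage of time
cannot prevent a movable job from using it. And a slot that has lost its exit never regains one, so we
need not track who occupies it. If $b$ slots end without an exit, then counting gives
\[
  \OPT\le\FF+b \qquad\text{and}\qquad \OPT\le 2\,\FF-b .
\]
No matroid, path decomposition or other result of matching theory is needed. The proof is unchanged
under a limit of $k\ge1$ reassignments per arrival (Sec.~\ref{sec:k}). Independently of this, we
shorten the optimality proof for earliest deadline first on interval instances (Sec.~\ref{sec:edf}).
We do not revisit the lower bounds of~\cite{AAB} on the number of reassignments.

Several ingredients have precedents. Monotone labels for shortest augmenting paths go back to Edmonds
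and Karp~\cite{EK}; our label records a time instead of a distance. It resembles the loss from
displacing a job that Shin et al.~\cite{SKLA} use for weighted matching. The two inequalities above
come from two vertex covers, whose average is the dual solution in~\cite[Theorem~10]{LS}. The
overloaded interval in Section~\ref{sec:edf} is a standard device in deadline scheduling
(cf.~\cite{Glover,Horn}), and a version of it also appears in~\cite{AAB}.

\subsection{Problem definition and preliminaries}

The \emph{slots} are the positive integers, and each holds at most one job. Finitely many jobs are
presented one at a time, in order of non-decreasing arrival times $a_j\ge0$. Job $j$ comes with a
finite set $S_j$ of \emph{feasible} slots, all later than $a_j$. This is BMT. In ICBMT, each $S_j$ is an
interval $[r_j,d_j]$, we call $d_j$ the \emph{deadline}, and we write $j=(a_j,r_j,d_j)$.

While job $j$ is handled, the slots $t\le a_j$ are \emph{fixed}: no job may enter or leave them. The
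algorithm either rejects $j$ for good or gives it a feasible slot. It may reassign earlier jobs to
other feasible slots, but it may not drop them. We call a slot \emph{empty} if it holds no job,
whether or not it is fixed.

Let $\OPT$ be the size of a maximum matching between all jobs and their feasible slots. An algorithm
is \emph{$c$-competitive} if it accepts at least $c\cdot\OPT$ jobs on every instance.

\section{Greedy assignment: FirstFit}

An \emph{augmenting path} for a new job $j_0$ is a sequence
\[
  (j_0,s_0,j_1,s_1,\dots,j_m,s_m),\qquad m\ge0,
\]
in which the slots $s_i\in S_{j_i}$ are distinct and not fixed, job $j_i$ currently occupies $s_{i-1}$
for $i\ge1$, and the \emph{target} $s_m$ is empty. Applying the path puts each $j_i$ into $s_i$. This
takes $m$ reassignments, fills the target, and leaves every occupied slot occupied.

FirstFit applies a shortest augmenting path, and among those one with the earliest target. Remaining
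ties are broken arbitrarily. If there is no augmenting path, it rejects $j_0$. We write $\FF$ for the
number of jobs it accepts.

\subsection{Matching size of FirstFit}\label{sec:size}

We begin with the upper bound on the ratio. The instance is an interval version of a three-job
example that~\cite{AAB} uses for BMT.

\begin{theorem}\label{thm:upper}
For every integer $q\ge1$ there is an instance of ICBMT with $\FF=2q$ and $\OPT=3q$.
\end{theorem}

\begin{proof}
Present the jobs $(0,1,3)$, $(0,1,2)$ and $(1,2,2)$. FirstFit puts the first two into slots $1$ and
$2$. The third needs slot $2$, whose occupant could only move to the fixed slot $1$, so it is
rejected. Offline, the three jobs fit into slots $3$, $1$ and $2$, respectively. Now take $q$ copies,
shifted in time by $0,3,\dots,3(q-1)$.
\end{proof}

\begin{remark}\label{rem:two}
Two interval lengths suffice to approach $\frac23$, as the following family of~\cite{AAB} shows (with
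simplified arrival times). Present $\ell$ jobs $(0,1,3\ell+1)$, then the jobs $(0,i,i+\ell)$ for
$i=1,\dots,\ell+1$, and then $\ell$ jobs $(\ell,\ell+1,2\ell+1)$. FirstFit fills $[1,\ell]$ with the
first group and $[\ell+1,2\ell+1]$ with the second. It rejects the third, since $[1,\ell]$ is fixed by
then and the second group has no feasible slot after $2\ell+1$. Offline, the second, third and first
groups fill $[1,3\ell+1]$ in this order. Hence $\FF/\OPT=(2\ell+1)/(3\ell+1)$.
\end{remark}

We turn to the matching guarantee, for which the feasible sets need not be intervals.

\begin{definition}
In the current assignment, the \emph{exit} of a slot $s$ is
\[
  x(s)=\begin{cases}
    s & \text{if $s$ is empty},\\
    \min\{t\in S_j \mid t\text{ is empty}\} & \text{if $s$ holds job $j$},
  \end{cases}
\]
where $\min\emptyset=\infty$. Slot $s$ is \emph{blocked} if $x(s)=\infty$.
\end{definition}

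\begin{lemma}\label{lem:exit}
Under FirstFit, no exit ever decreases. In particular, $x(s)\ge s$ at all times.
\end{lemma}

\begin{proof}
Initially $x(s)=s$. Suppose that no exit has decreased so far and that FirstFit selects the path
$(j_0,s_0,\dots,j_m,s_m)$. An empty slot $t$ feasible for some $j_i$ is not fixed: for $i=0$ we have
$t>a_{j_0}$, and for $i\ge1$ we have $t\ge x(s_{i-1})\ge s_{i-1}>a_{j_0}$. So the path could have gone
from $j_i$ to $t$ and ended there.

As the path is shortest, $j_0,\dots,j_{m-1}$ therefore have no empty feasible slot, and their new slots
$s_0,\dots,s_{m-1}$ get exit $\infty$. As its target is earliest, $s_m$ is the first empty feasible slot
of $j_m$, so the exit of $s_m$ increases. All other slots keep their contents and no slot becomes empty,
so their exits do not decrease.
\end{proof}

\begin{theorem}\label{thm:lower}
On every instance of BMT, and hence of ICBMT, $\FF\ge\frac23\OPT$.
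\end{theorem}

\begin{proof}
When a job $j$ is rejected, every $s\in S_j$ is blocked. Otherwise $j$ could take $s$, with the occupant
of $s$, if any, moving to $x(s)\ge s>a_j$. By Lemma~\ref{lem:exit}, these slots stay blocked.

Consider the final assignment. Let $b$ be the number of blocked slots, all of which are occupied. We
count the pairs of an optimal matching in two ways.
\begin{itemize}
\item At most $\FF$ pairs contain an accepted job. Every other pair contains a rejected job, and hence
a blocked slot. Thus $\OPT\le\FF+b$.
\item At most $\FF$ pairs contain an occupied slot. In every other pair the job has an empty feasible
slot, so it is neither rejected nor the occupant of a blocked slot. Thus $\OPT\le\FF+(\FF-b)$.
\end{itemize}
The sum of the two inequalities is $2\,\OPT\le3\,\FF$.
\end{proof}

By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the competitive ratio of FirstFit is exactly $\frac23$
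for both ICBMT and BMT.

\subsection{Bounded number of reassignments}\label{sec:k}

The algorithm $k$-FirstFit selects a path as FirstFit does, but rejects the new job if that path has
$m>k$.

\begin{corollary}
For every $k\ge1$, the competitive ratio of $k$-FirstFit is exactly $\frac23$ for both ICBMT and BMT.
It makes at most $kn$ reassignments on $n$ jobs.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:exit} uses only that each applied path is shortest and has the earliest target among the
shortest paths. Theorem~\ref{thm:lower} uses in addition that a job is accepted whenever it has a path
with $m\le1$. Both facts hold for $k$-FirstFit. On the instances of Theorem~\ref{thm:upper} it acts as
FirstFit does. Finally, each arrival causes at most $k$ reassignments.
\end{proof}

\begin{remark}
For ICBMT, the pseudocode of $k$-FirstFit in~\cite{AAB} searches only for shortest paths to the first
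empty slot $t^*\ge r_{j_0}$. This is the same algorithm, because the path selected above always has
$s_m=t^*$. Indeed, if $s_m<r_{j_0}$, take the first $i$ with $s_i\le s_m$. Then $i\ge1$ and $s_m$ is
feasible for $j_i$, so $x(s_{i-1})\le s_m<s_{i-1}$, contrary to Lemma~\ref{lem:exit}. Thus $s_m\ge t^*$.
If $s_m>t^*$, take the first $i$ with $s_i>t^*$. Then $t^*$ is feasible for $j_i$, and ending there gives
a shorter path or an earlier target.
\end{remark}

\section{Reassigning in advance: Earliest Deadline First}\label{sec:edf}

The second algorithm of~\cite{AAB}, EDF, handles a new job $j'$ as follows. It removes all jobs that
occupy non-fixed slots and have deadlines later than $d_{j'}$. It then inserts $j'$ and the removed jobs
in order of non-decreasing deadlines, each into the earliest empty slot of its interval. If some
insertion finds no empty slot, it rejects $j'$ and restores the previous assignment.

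\begin{theorem}
On every instance of ICBMT, EDF accepts $\OPT$ jobs.
\end{theorem}

\begin{proof}
Call an assignment $\alpha$ of jobs to slots \emph{ordered} if, for every assigned job $j$, each slot in
$[r_j,\alpha(j))$ holds a job with deadline at most $d_j$. The empty assignment is ordered. Suppose that
$j'$ finds an ordered assignment $\alpha$. We check that each step of EDF preserves this property.

A job $j$ that is not removed sits in a fixed slot or has deadline at most $d_{j'}$. The jobs in
$[r_j,\alpha(j))$ have the same property, so they are not removed either. Hence the assignment is
ordered after the removals.

When a job $z$ is to be inserted, all jobs in $[r_z,d_z]$ have deadline at most $d_z$. For non-fixed
slots this follows from the removal rule and the order of insertion. A fixed slot can lie in $[r_z,d_z]$
only if $z\ne j'$. It then lies in $[r_z,\alpha(z))$, so it still holds a job with deadline at most
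$d_z$. Thus a successful insertion uses a non-fixed slot and keeps the assignment ordered.

If the insertion of $z$ fails, then $[r_z,d_z]$ is filled with jobs of deadline at most $d_z$. Extend it
to the left to a maximal interval $I=[l,d_z]$ with this property. No job $j$ placed in $I$ has $r_j<l$,
since otherwise slot $l-1$ would hold a job with deadline at most $d_j\le d_z$. Counting $z$, we have
$|I|+1$ jobs whose intervals lie in $I$. So no matching covers $j'$ together with the jobs accepted
before it.

Consequently, no matching covers all accepted jobs and a rejected one. By Berge's
theorem~\cite{Berge}, a matching that is not maximum has an augmenting path in the graph of all jobs and
slots. Applying such a path to the final assignment would cover all accepted jobs and a rejected one.
Hence the final assignment is maximum.
\end{proof}

\end{document}
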